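\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{The Size of Distinguishing Sets in Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ tabular MDPs that are $\lambda$-separable, and ask how many state-action pairs are needed to tell all of them apart at a lower level $\alpha\le\lambda$. Cluster-then-learn algorithms sample such an $\alpha$-distinguishing set in every episode, and their analyses bound its size by $\binom M2$. We prove that for every fixed $k=\lfloor\lambda/\alpha\rfloor$ the worst-case size is $\Theta(M^{1+1/k})$. The best previous exponent, which follows from recent work on subset embeddings in $\ell_\infty$, is $1+1/\lceil k/2\rceil$. In particular, at the level $\lambda/2$ used by Nguyen and Mehta, the answer is $\Theta(M^{3/2})$. The lower bound uses two-state MDPs and does not rely on the Erd\H{o}s girth conjecture. A greedy algorithm attains the right order, and a rounding argument sharpens the upper bound to $(\frac12+o(1))M^{1+1/k}$, which is the Moore bound for graphs of girth $2k+1$. We also show that the cost of uniformly sampling a distinguishing set, at the best level $\alpha$, is $\Theta(M\log^2M/\lambda^2)$ in the worst case.
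\end{abstract}

\section{Introduction}

An agent that faces a sequence of unlabeled tasks must recognize the current task before it can safely reuse old data. A standard model for this situation takes every task from a finite set $\cM$ of $M$ Markov decision processes (MDPs). The set is assumed to be \emph{$\lambda$-separable}: any two models have transition functions at distance at least $\lambda$ at some state-action pair \citep{BL13,Chen22,NM23,MT24}. When the state space is large, the agent would like to probe only a few pairs. A set of pairs on which any two models still differ by at least $\alpha$ is called \emph{$\alpha$-distinguishing}. The algorithm AOMultiRL of \citet{NM23} samples such a set at the start of every episode, and the leading term of its regret is proportional to the size of the set.

Keeping one state-action pair for each two models gives a set of size at most $\binom M2$ \citep{BL13}. \citet{NM23} build a $\lambda/2$-distinguishing set in this way, which is the source of the factor $M^2$ in their regret bound. One might expect $M-1$ pairs to be enough. This is true if, at every state-action pair, any two models either coincide or are far apart, because each new pair then refines a partition of $\cM$, as in the theorem of \citet{Bondy72}. In general, however, closeness is not transitive and there is no partition to refine. This leads to two questions:

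\begin{itemize}
\item \textit{How large can the smallest $\alpha$-distinguishing set of a $\lambda$-separable set of $M$ models be?}
\item \textit{A lower level $\alpha$ allows fewer pairs but requires more samples of each. What is the cost at the best level?}
\end{itemize}

The answer to the first question is governed by the integer $k=\lfloor\lambda/\alpha\rfloor$. For every fixed $k$, the worst-case size $T(M,\lambda,\alpha)$ satisfies
\[
c_k\,M^{1+1/k}\;\le\;T(M,\lambda,\alpha)\;\le\;\Big(\frac12+o(1)\Big)M^{1+1/k}
\]
with $c_k>0$. The exponent is therefore a staircase in $\alpha$, with steps at $\lambda/2,\lambda/3,\dots$ All $\binom M2$ pairs may be needed at any level above $\lambda/2$, while about $M^{3/2}/2$ always suffice at $\lambda/2$.

The closest earlier result is due to \citet{WZ26}, who select coordinates that approximately preserve the $\ell_\infty$ distances of an arbitrary point set. Their argument applies to MDPs and gives the exponent $1+1/\lceil k/2\rceil$, and they settle the case $k=1$. Our exponent is smaller for every $k\ge2$, and it is exact.

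\begin{center}
\begin{tabular}{l|cccccc}
$k=\lfloor\lambda/\alpha\rfloor$ & 1&2&3&4&5&6\\\hline
Exponent in \citet{BL13,NM23} &2&2&2&2&2&2\\
Exponent from \citet{WZ26} &2&2&3/2&3/2&4/3&4/3\\
Exact exponent (this paper) &2&3/2&4/3&5/4&6/5&7/6
\end{tabular}
\end{center}

For the second question, sampling each pair of an $\alpha$-distinguishing set $\Gamma$ to accuracy of order $\alpha$ has a cost proportional to $|\Gamma|/\alpha^2$. We show that the minimum of this quantity over $\alpha$ and $\Gamma$ is $\Theta(M\log^2M/\lambda^2)$ in the worst case. Here the upper bound follows from the argument of \citet{WZ26}, and our contribution is a single set of models that is hard at all levels. As an application, the factor $M^2$ in the regret of AOMultiRL can be replaced by $M\log^2M$.

\subsection*{Overview of Techniques}
\begin{itemize}
\item In Section~\ref{sec:lower}, we turn a graph into a set of MDPs whose adjacent models are hard to distinguish. The construction needs only that few edges meet all the short paths between any two vertices. This is weaker than large girth, so we can use the random algebraic graphs of \citet{Conlon19}.
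\item In Section~\ref{sec:upper}, we study the graph of models that are not yet distinguished. A state-action pair that separates $u$ from $v$ must distinguish an edge on \emph{every} path of length at most $k$ from $u$ to $v$. Using this for all $u,v$, adjacent or not, limits the density of the graph. To obtain the constant $\frac12$, we bound a covering linear program by counting weighted walks, and round its solution with the R\"odl nibble.
\end{itemize}

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:cost} treats the second question. Related work is discussed in Appendix~\ref{app:related}, and the remaining appendices give the full proofs.

\section{Problem Setup}\label{sec:setup}

The set $\cM$ consists of $M\ge2$ MDPs, indexed by $[M]=\{1,\dots,M\}$. They share a state space of size $S$, an action space of size $A$ and a reward function, and model $i$ has transition function $P_i$. For a state-action pair $c=(s,a)$, let
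\[
d_c(i,j)=\|P_i(\cdot\mid s,a)-P_j(\cdot\mid s,a)\|_1 .
\]

\begin{definition}[\citealp{NM23}]
A set $\Gamma$ of state-action pairs is $\alpha$-distinguishing if for all $i\ne j$ some $c\in\Gamma$ has $d_c(i,j)\ge\alpha$. The set $\cM$ is $\lambda$-separable if it has a $\lambda$-distinguishing set.
\end{definition}

\begin{definition}
Let $\tau_\alpha(\cM)$ be the smallest size of an $\alpha$-distinguishing set, or $\infty$ if there is none. For $0<\alpha\le\lambda\le2$, let $T(M,\lambda,\alpha)$ be the maximum of $\tau_\alpha(\cM)$ over all $S$, $A$ and all $\lambda$-separable sets of $M$ models.
\end{definition}

All graphs are simple and, unless stated otherwise, have vertex set $[M]$. A path has no repeated vertex, and its length is its number of edges. We say that $c$ \emph{resolves} the edge $ij$ if $d_c(i,j)\ge\alpha$. For all $u\ne v$ we fix a \emph{witness} $c_{uv}=c_{vu}$ with $d_{c_{uv}}(u,v)\ge\lambda$. If $k\alpha\le\lambda$, the triangle inequality shows that
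\begin{equation}\label{eq:key}
c_{uv}\text{ resolves an edge on every $u$--$v$ path of length at most }k.
\end{equation}
Our upper bounds on $\tau_\alpha$ use only that each $d_c$ is a pseudometric. They therefore hold for other distances too, and for models that also differ in their rewards.

\subsection{Why distinguishing sets are needed}

The quantity $\tau_\alpha$ has a meaning that does not depend on any algorithm. Suppose the task is only promised to be at distance less than $\alpha/2$ from one of the models, at every state-action pair. Then its exact transition functions on $\Gamma$ always determine that model if and only if $\Gamma$ is $\alpha$-distinguishing. Indeed, if a task near $i$ and a task near $j$ agree on $\Gamma$, then $d_c(i,j)<\alpha$ for all $c\in\Gamma$. Conversely, if $d_c(i,j)<\alpha$ for all $c\in\Gamma$, then replacing both $P_i$ and $P_j$ by $(P_i+P_j)/2$ on $\Gamma$ gives two such tasks.

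Hence $T(M,\lambda,\alpha)$ is the worst-case number of probes that must be fixed in advance to identify a perturbed task. With adaptive probes, $M-1$ suffice, since each witness eliminates one of two candidates \citep{Chen22}.

\section{Lower Bounds}\label{sec:lower}

Call a graph $G$ \emph{$(k,p)$-cuttable} if for all $u\neq v$ some set of at most $p$ edges meets every $u$--$v$ path of length at most $k$. For example, a graph with no cycle of length at most $2k$ is $(k,1)$-cuttable, because there is at most one such path.

\begin{lemma}\label{lem:construction}
Let $G$ be a $(k,p)$-cuttable graph with $M$ vertices and $m$ edges, and let $\lambda\in(0,2]$. There is a $\lambda$-separable set $\cM$ of $M$ MDPs with two states and $\binom M2$ actions such that $\tau_\alpha(\cM)\ge m/p$ for every $\alpha>\lambda/(k+1)$.
\end{lemma}

\begin{proof}[Proof sketch]
The action assigned to $u,v$ flips a coin. Its bias in model $i$ grows with the distance from $u$ to $i$ in the graph that remains after the $p$ edges are cut. The bias differs greatly between $u$ and $v$, but changes slowly along every uncut edge.
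\end{proof}

For $\lambda\le1$ all transition probabilities in this construction are at least $1/4$. The diameter and the hitting times are then at most $4$, so the instances satisfy the connectivity assumptions of \citet{NM23}.

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $0<\alpha\le\lambda\le2$ and $k=\lfloor\lambda/\alpha\rfloor$. There is a constant $c_k>0$, depending only on $k$, such that
\[
T(M,\lambda,\alpha)\ \ge\ \max\Big\{c_k,\ \frac1{96\log_2M}\Big\}\,M^{1+1/k}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:construction} to a subgraph of the graph of \citet{Conlon19} for the first bound, and to a random graph for the second.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Throughout this section, $\cM$ is $\lambda$-separable and $k$ is a positive integer with $k\alpha\le\lambda$. Call a graph \emph{$p$-thin} if every state-action pair resolves at most $p$ of its edges.

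\subsection{The Greedy Algorithm}

The algorithm starts with the complete graph. While an edge remains, it selects a state-action pair that resolves the most remaining edges, and deletes those edges. The number deleted is the \emph{gain} of the step. Once the gain is at most $p$, the remaining graph is $p$-thin. The next lemma shows that it is then sparse.

\begin{lemma}\label{lem:thin}
Let $G$ be $p$-thin, where $p\ge1$. Any two distinct vertices are joined by at most $kp^{k-1}$ paths of length at most $k$, and
\[
|E(G)|\le(k-1)M+\tfrac32\,p^{1-1/k}M^{1+1/k}.
\]
\end{lemma}

The bound grows sublinearly in $p$. For this reason the greedy algorithm avoids the usual logarithmic loss of set cover.

\begin{theorem}\label{thm:greedy}
The greedy algorithm returns an $\alpha$-distinguishing set of size at most $3kM^{1+1/k}$. For every integer $q\ge1$, at most $3kq^{-1/k}M^{1+1/k}$ of its steps have gain larger than $q$.
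\end{theorem}

\noindent\textbf{Time Complexity.} Computing all the distances takes $O(M^2S^2A)$ time. Maintaining the gains and selecting the pairs takes $O(M^2SA)$ time in total.

\subsection{The Leading Constant}

For large $M$, the factor $3k$ can be replaced by a constant that does not depend on $k$.

\begin{theorem}\label{thm:moore}
For every $k\ge1$ and $\varepsilon>0$ there is an $M_0$ such that every $\lambda$-separable set of $M\ge M_0$ models satisfies
\[
\tau_{\lambda/k}(\cM)\le\Big(\frac12+\varepsilon\Big)M^{1+1/k}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Run the greedy algorithm until the graph is $q$-thin for a large constant $q$. After discarding a negligible number of edges and paths, the paths of length $k$ between any two vertices are internally disjoint, so a witness resolves a different edge on each of them. Linear programming duality then gives a fractional cover of total weight $(\frac12+o(1))M^{1+1/k}$ in which any two edges are rarely covered together. Such a cover can be rounded with negligible loss.
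\end{proof}

\begin{remark}
The Moore bound states that a graph with no cycle of length at most $2k$ has at most $\frac12(M^{1+1/k}+M)$ edges \citep{AHL02}. By Lemma~\ref{lem:construction}, Theorem~\ref{thm:moore} contains its asymptotic form as a special case. Any constant below $\frac12$ in Theorem~\ref{thm:moore} would thus improve the Moore bound by a constant factor. For $k=2,3,5$, the incidence graphs of generalized polygons \citep[see][]{Benson66} have girth $2k+2$ and $(1-o(1))(M/2)^{1+1/k}$ edges, so the constant is at least $2^{-1-1/k}$. In particular,
\[
\Big(\frac1{2\sqrt2}-o(1)\Big)M^{3/2}\le T(M,\lambda,\lambda/2)\le\Big(\frac12+o(1)\Big)M^{3/2}.
\]
\end{remark}

\section{The Cost of the Clustering Phase}\label{sec:cost}

AOMultiRL samples every pair of an $\alpha$-distinguishing set equally often, and the number of samples per pair scales as $1/\alpha^2$. We therefore define
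\[
\mathrm{cost}(\cM)=\inf_{\alpha>0}\frac{\tau_\alpha(\cM)}{\alpha^2}.
\]
The level may depend on $\cM$, so a lower bound needs one set of models that is hard at every level.

\begin{theorem}\label{thm:cost}
Let $\lambda\in(0,2]$ and $k^*=2\lceil\log_2M\rceil-1$.
\begin{enumerate}
\item[(a)] Every $\lambda$-separable set has $\tau_{\lambda/k^*}(\cM)\le 3M/2$, and hence $\mathrm{cost}(\cM)=O(M\log^2M/\lambda^2)$.
\item[(b)] For all large $M$, some $\lambda$-separable set of two-state MDPs has $\mathrm{cost}(\cM)=\Omega(M\log^2M/\lambda^2)$.
\end{enumerate}
\end{theorem}

Now consider the online setting of \citet{NM23}. The models are unknown, rewards lie in $[0,1]$, and an adversary chooses a model in each of $K$ episodes of length $H$. Regret is measured against the optimal policy of each episode. The learner knows $M$, $\lambda$, and a bound $\tilde D$ on the expected time to reach any state from any state under any policy. As in their Section~4.3, assume that every model appears in the first $K_1$ episodes, where $K_1SA<K$.

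\begin{corollary}\label{cor:regret}
Let $\delta\in(0,1)$, $L=\ln(30SAKHM/\delta)$ and $N^*=256(k^*/\lambda)^2\max\{S,\ln(6KSA/\delta)\}$. If $H>12\tilde DSAN^*$, then a two-stage version of AOMultiRL has, with probability at least $1-\delta$,
\[
\mathrm{Regret}(K)=O\Big(\frac{K\tilde D\,M\log^2M}{\lambda^2}\max\Big\{S,\ln\frac{KSA}\delta\Big\}+H^{3/2}L\sqrt{MSAK}+MS^2AH^2L^2\Big).
\]
\end{corollary}

The corresponding bound of \citet{NM23} has $M^2$ in place of $M\log^2M$. In exchange, our first stage needs episodes that are longer by a factor $O(\log^2M)$. Theorem~\ref{thm:cost}(b) shows that no other choice of level or distinguishing set improves the factor $M\log^2M$ in general. It concerns this sampling scheme, and is not a regret lower bound for arbitrary algorithms.

\section{Conclusion}

We determined the worst-case size of a distinguishing set up to a constant factor, at every fixed ratio $\lambda/\alpha$. The exponent is $1+1/\lfloor\lambda/\alpha\rfloor$, and the leading constant is at most that of the Moore bound. Two finer questions remain. The first is whether the upper bound $O(M^{1+1/k})$ holds with an absolute constant when $k$ grows with $M$. The second is how the answer changes when $SA$ is much smaller than the $\Theta(M^2)$ state-action pairs used in our construction.

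\appendix

\section{Related Work}\label{app:related}

\textbf{Multi-task and meta RL.} The bound $\binom M2$ appears in \citet{BL13} and is used by \citet{NM23}, whose definitions we follow. When the models are known, \citet{Chen22} and \citet{MT24} identify the task by adaptive pairwise tests, and \citet{MKMT25} study adaptive tests for separated bandits. These works bound regret or sample complexity. They do not determine the size of a fixed distinguishing set.

\medskip\noindent\textbf{Selecting coordinates and tests.} \citet{WZ26} repeatedly take an unresolved pair of points and add a coordinate that realizes its distance. The chosen pairs form a graph of large girth, as in the greedy spanner of \citet{ADDJS93}. Our proof of Theorem~\ref{thm:cost}(a) is their argument. It uses~\eqref{eq:key} only for the chosen pairs, and our smaller exponent comes from using it for all pairs. Separability is essential here: their lower bound, applied to a complete bipartite graph, shows that an arbitrary point set may need $\Omega(M^2)$ coordinates for distortion $2$.

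Their lower bound takes as coordinates the distance functions of a graph with one edge deleted. Lemma~\ref{lem:construction} adapts this idea by cutting several edges and separating every two vertices. Girth was used earlier for embedding lower bounds by \citet{Mat96}. In hypothesis selection, \citet{KPRW25} find $O(M^{3/2}\sqrt{\log M})$ tests that preserve the distances among $M$ distributions up to a factor $6$. The limitation they prove for their method uses a random graph with small codegrees, which resembles the case $k=2$ of our random construction.

\medskip\noindent\textbf{Extremal graphs and covering.} \citet{FS83} proved that a graph with boundedly many disjoint paths of length $k$ between any two vertices has $O(M^{1+1/k})$ edges. \citet{BT20} obtained the dependence $p^{1-1/k}$ on the number $p$ of paths. The edge bound in Lemma~\ref{lem:thin} has the same form, and our stronger hypothesis allows a short proof with explicit constants. We count greedy steps as in \citet{Lovasz75}. Lemma~\ref{lem:nibble} below is a known form of the nibble of \citet{Rodl85}.

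\section{Proofs of the lower bounds}

For a function $f:[M]\to[0,\lambda]$, define an action $a_f$ on the states $\{0,1\}$ by
\[
P_i(1\mid0,a_f)=\frac12-\frac\lambda4+\frac{f(i)}2,\qquad P_i(1\mid1,a_f)=\frac12 .
\]
These are probabilities because $\lambda\le2$. The distance between models $i$ and $j$ is $|f(i)-f(j)|$ at $(0,a_f)$, and it is zero at $(1,a_f)$.

\begin{proof}[Proof of Lemma~\ref{lem:construction}]
For $u<v$, let $C_{uv}$ be a set of at most $p$ edges that meets all $u$--$v$ paths of length at most $k$. Include the action given by
\[
f_{uv}(i)=\frac{\lambda}{k+1}\min\{k+1,\ \mathrm{dist}_{G-C_{uv}}(u,i)\}.
\]
Since $f_{uv}(u)=0$ and $f_{uv}(v)=\lambda$, the models are $\lambda$-separable. Along an edge of $G$ outside $C_{uv}$, the function $f_{uv}$ changes by at most $\lambda/(k+1)<\alpha$. Each state-action pair thus resolves at most $p$ edges of $G$, while an $\alpha$-distinguishing set must resolve all $m$.
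\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\alpha>\lambda/(k+1)$, so Lemma~\ref{lem:construction} applies.

\emph{The first bound.} For $k=1$ use the complete graph. For $k\ge2$, \citet{Conlon19} proves that there is an $\ell=\ell(k)$ such that, for every $M$, some graph on $M$ vertices has $\Omega_k(M^{1+1/k})$ edges and at most $\ell$ paths of length exactly $k$ between any two vertices. The paths need not be disjoint.

In this graph, repeatedly delete all edges at a vertex of degree less than $(\ell+2)k$. This removes $O_k(M)$ edges. Suppose that $u$ and $v$ are now joined by $\ell+1$ paths of the same length $j<k$. These paths contain at most $(\ell+1)k$ vertices. Every non-isolated vertex has degree at least $(\ell+2)k$, so we can grow a path of length $k-j$ from $v$ that meets them only at $v$. Appending it gives $\ell+1$ paths of length $k$ with the same ends, a contradiction. Hence any two vertices are joined by at most $k\ell$ paths of length at most $k$, and the graph is $(k,k\ell)$-cuttable. This proves the bound for large $M$. Since $T\ge1$, decreasing $c_k$ covers the remaining values.

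\emph{The second bound.} Let $b=M^{1/k}/4$. If $b\le2$, a tree gives $T\ge M-1\ge M^{1+1/k}/16$. Otherwise include each edge independently with probability $b/M$. The expected number of $u$--$v$ paths of length at most $k$ is at most
\[
\frac1M\sum_{j=1}^kb^j\le\frac{2b^k}{M}\le2^{-k}.
\]
The expected number of $h$-tuples of edge-disjoint such paths is therefore at most $2^{-kh}$. Take $h=\lceil 3(\log_2M)/k\rceil$. With probability at least $1-1/(2M)$, no two vertices have such an $h$-tuple. In that case a maximal family of edge-disjoint $u$--$v$ paths of length at most $k$ has at most $k(h-1)\le3\log_2M$ edges, and these edges meet every such path.

The number of edges is binomial with mean $(M-1)b/2\ge8$. By Chebyshev's inequality, with probability at least $1/2$ it is at least half its mean, and hence at least $M^{1+1/k}/32$. So some $(k,3\log_2M)$-cuttable graph has this many edges.
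\end{proof}

\section{Proofs of the upper bounds}

Write $B=M^{1/k}$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Give a path of length $j$ the weight $p^{-j}$. Let $Z_\ell(u,v)$ be the total weight of the $u$--$v$ paths of length at most $\ell$, so that $Z_\ell(u,u)=1$. Let $z_\ell=\max_{u\ne v}Z_\ell(u,v)$. We prove by induction that
\[
z_\ell\le\min\{1,\ell/p\}\qquad(0\le\ell\le k).
\]
Clearly $z_0=0$. Fix $\ell\ge1$ and $u\ne v$, and let $f(x)=d_{c_{uv}}(u,x)$. Call an oriented edge $(x,y)$ of $G$ \emph{steep} if $f(y)-f(x)\ge\alpha$. A steep edge is resolved by $c_{uv}$, and at most one orientation of an edge is steep. There are thus at most $p$ steep oriented edges.

Since $f(v)-f(u)\ge k\alpha$, every path of length at most $\ell$ from $u$ to $v$ traverses a steep edge. Splitting the path at such an edge gives
\[
Z_\ell(u,v)\le\frac1p\sum_{(x,y)\text{ steep}}Z_{\ell-1}(u,x)\,Z_{\ell-1}(y,v).
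\]
Every summand is at most $1$, so $z_\ell\le1$. Every summand with $(x,y)\ne(u,v)$ is at most $z_{\ell-1}$, so $z_\ell\le1/p+z_{\ell-1}$. This completes the induction. The number of $u$--$v$ paths of length at most $k$ is at most $p^kz_k\le kp^{k-1}$.

Next, $G$ has a subgraph of minimum degree $b\ge|E(G)|/M$. If $b\le k-1$, the edge bound holds. Otherwise at least $(b-k+1)^k$ paths of length $k$ start at any given vertex of this subgraph, so $(b-k+1)^k\le Mkp^{k-1}$. The edge bound follows from $k^{1/k}\le3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The gains are non-increasing, and they are positive by separability. Let $m_p$ be the total gain of the steps whose gain is at most $p$. The edges deleted in these steps form a $p$-thin graph. For an integer $q\ge0$, summation by parts and Lemma~\ref{lem:thin} bound the number of steps with gain larger than $q$ by
\[
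\sum_{p>q}\frac{m_p-m_{p-1}}p\le\sum_{p>q}\frac{m_p}{p(p+1)}\le\frac{(k-1)M}{q+1}+\frac32MB\sum_{p>q}\frac{p^{-1/k}}{p+1}.
\]
For $q\ge1$ the last sum is at most $\int_q^\infty x^{-1-1/k}dx=kq^{-1/k}$. For $q=0$ it is at most $k+\frac12$. Both claims follow.
\end{proof}

For Theorem~\ref{thm:moore} we need a rounding lemma. A \emph{fractional cover} of a finite set $V$ assigns weights $t(F)\ge0$ to the members of a family of subsets of $V$, so that $\sum_{F\ni x}t(F)\ge1$ for all $x\in V$. Its total weight is $|t|=\sum_Ft(F)$. Its \emph{pair weights} are the sums $\sum_{F\ni x,y}t(F)$ for $x\ne y$.

\begin{lemma}[Kahn; see \citealp{Kahn96,KK97}]\label{lem:nibble}
For every integer $r\ge1$ and $\varepsilon>0$ there is a $\gamma>0$ with the following property. If a family of sets of size at most $r$ carries a fractional cover $t$ of $V$ whose pair weights are at most $\gamma$, then at most $(1+\varepsilon)|t|$ members of the family cover $V$.
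\end{lemma}

For completeness, Appendix~\ref{app:nibble} contains a proof.

\begin{proof}[Proof of Theorem~\ref{thm:moore}]
For $k=1$ the bound $\binom M2$ suffices. Let $k\ge2$ and $\alpha=\lambda/k$, and fix an integer $q$ with $3kq^{-1/k}\le\varepsilon/2$. All asymptotic notation refers to $M\to\infty$ with $k$ and $q$ fixed, uniformly over $\cM$.

By Theorem~\ref{thm:greedy}, at most $\varepsilon MB/2$ greedy steps leave a $q$-thin graph $G$. It remains to resolve its edges with $(\frac12+o(1))MB$ state-action pairs. By Lemma~\ref{lem:thin}, $G$ has $O(MB)$ edges, and
\begin{equation}\label{eq:few}
\text{any two distinct vertices are joined by $O(1)$ paths of length at most $k$.}
\end{equation}

\emph{Step 1: removing large degrees.} Let $\Delta=B\ln M$, and let $U$ be the set of vertices of degree larger than $\Delta$. Then $|U|=O(M/\ln M)$. We claim that the number $m'$ of edges meeting $U$ is $o(MB)$.

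Suppose instead that $m'\ge\beta MB$ for a fixed $\beta>0$. In the graph formed by these edges, repeatedly delete a vertex of $U$ of degree less than $m'/(2|U|)$, or a vertex outside $U$ of degree less than $m'/(2M)$. Fewer than $m'$ edges are lost, so some vertex of $U$ survives. Its degree is $\Omega(\beta B\ln M)$, and all surviving degrees are at least $\beta B/2$. The number of paths of length $k$ that start at this vertex is at least
\[
\Omega(\beta B\ln M)\,(\beta B/2-k)^{k-1}=\Omega(\beta^kM\ln M).
\]
By~\eqref{eq:few} there are only $O(M)$ such paths, which proves the claim.

Resolve each edge meeting $U$ by its own witness, and delete it. From now on $G$ has maximum degree at most $\Delta$. Note that $M\Delta^{k-1}=o(M^2)$.

\emph{Step 2: discarding paths that overlap.} A \emph{detour} for a path $Q$ is a different path $Q'$ with the same ends that is internally disjoint from $Q$ and no longer than $Q$. A path of length $k$ is \emph{good} if none of its subpaths of length at most $k-1$ has a detour.

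We count the paths $Q$ of length $j\le k-1$ that have a detour $Q'$. Necessarily $j\ge2$. If $Q'$ is shorter than $Q$, there are $O(M\Delta^{j-1})$ choices for $Q'$, and then $O(1)$ choices for $Q$ by~\eqref{eq:few}. If $Q'$ has length $j$, there are at most $M\Delta^{j-1}$ choices for its first $j-1$ edges. The rest of the cycle $Q\cup Q'$ is a path of length $j+1\le k$ between two known, distinct vertices, so there are $O(1)$ choices for it. In both cases, $Q$ lies in $O(\Delta^{k-j})$ paths of length $k$. Hence $O(M\Delta^{k-1})$ paths of length $k$ are not good.

There are also only $O(M\Delta^{k-1})$ walks of length $k$ that repeat a vertex, since one step of such a walk returns to an earlier vertex. Therefore, for some $\xi=o(1)$,
\begin{equation}\label{eq:walks}
\text{all but at most $\xi M^2$ walks of length $k$ are good paths.}
\end{equation}

We next check that two distinct good paths $R,R'$ from $u$ to $v$ are internally disjoint. Let $x$ be the last vertex of their common initial segment, and let $y$ be the first vertex after $x$ on $R$ that lies on $R'$. The two subpaths from $x$ to $y$ are distinct and internally disjoint, so one is a detour for the other. If $(x,y)\ne(u,v)$, both have length at most $k-1$, which contradicts goodness.

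\emph{Step 3: a set system with small overlaps.} For each unordered pair $\{u,v\}$, use~\eqref{eq:key} to choose on every good $u$--$v$ path one edge resolved by $c_{uv}$. Let $F_{uv}$ be the set of chosen edges. Different paths contribute different edges by Step~2, and $|F_{uv}|\le q$ by thinness. We claim that
\begin{equation}\label{eq:codeg}
\text{any two distinct edges $e,e'$ lie together in $F_{uv}$ for only $O(\Delta^{k-2})$ pairs $\{u,v\}$.}
\end{equation}

If $e,e'\in F_{uv}$, then they lie on a cycle of length $2k$ on which $u$ and $v$ are opposite. Each such cycle has $k$ opposite pairs, so it suffices to count the $2k$-cycles through $e$ and $e'$. Deleting $e$ and $e'$ from such a cycle leaves two arcs. The shorter arc has length at most $k-1$, possibly zero, and joins an end of $e$ to an end of $e'$. By~\eqref{eq:few} there are $O(1)$ choices for it. Together with $e$ and $e'$ it forms a path of length between $2$ and $k+1$. If this length is less than $k$, extend the path along the cycle to length $k$, in one of at most $\Delta^{k-2}$ ways. The rest of the cycle is now a path of length $k-1$ or $k$ between two known, distinct vertices. There are $O(1)$ choices for it, which proves~\eqref{eq:codeg}.

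\emph{Step 4: a fractional cover.} Let $\theta=B/M=B^{1-k}$. Consider the linear program
\[
\min\ \sum_{\{u,v\}}t_{uv}+\sum_{e}s_e\quad\text{subject to}\quad s_e+\sum_{\{u,v\}:\,e\in F_{uv}}t_{uv}\ge1,\quad s_e\ge0,\quad0\le t_{uv}\le\theta,
\]
where $e$ ranges over $E(G)$. Write $w(F)=\sum_{e\in F}w_e$ and $x_+=\max\{x,0\}$. By duality, the value of the program is
\begin{equation}\label{eq:dual}
\max_{w\in[0,1]^{E(G)}}\Big\{\sum_ew_e-\theta\sum_{\{u,v\}}\big(w(F_{uv})-1\big)_+\Big\}.
\end{equation}

Fix $w$, and define $\rho\ge0$ by $\sum_ew_e=\rho MB/2$. Let $W$ be the adjacency matrix of $G$ weighted by $w$. The inequality of \citet{BR65} states that $x^\top W^kx\ge(x^\top Wx)^k$ for every symmetric nonnegative matrix $W$ and nonnegative unit vector $x$. Taking $x=\mathbf 1/\sqrt M$ gives
\[
\mathbf 1^\top W^k\mathbf 1\ge M(\rho B)^k=\rho^kM^2 .
\]
The left side sums the product of the edge weights over all walks of length $k$. Each product is at most $1$, and each good path is counted once in each direction. The product along a good path is at most the weight of its chosen edge. Hence~\eqref{eq:walks} gives
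\[
\sum_{\{u,v\}}w(F_{uv})\ \ge\sum_{R\text{ good}}\ \prod_{e\in R}w_e\ \ge\ \frac{M^2}2(\rho^k-\xi).
\]
There are at most $M^2/2$ pairs $\{u,v\}$, and $\theta M^2=MB$. The objective in~\eqref{eq:dual} is therefore at most
\[
\frac{MB}2\Big(\rho-(\rho^k-1-\xi)_+\Big)\le\frac{MB}2(1+\xi).
\]
The last inequality is immediate for $\rho\le1$, and follows from $\rho^k\ge\rho$ otherwise.

\emph{Step 5: rounding.} Take an optimal solution of the program. Give $F_{uv}$ the weight $t_{uv}$ and the singleton $\{e\}$ the weight $s_e$, adding the weights of equal sets. This is a fractional cover of $E(G)$ by sets of size at most $q$, with total weight at most $(1+\xi)MB/2$. Singletons do not contribute to pair weights. By~\eqref{eq:codeg}, every pair weight is
\[
O(\theta\Delta^{k-2})=O\big((\ln M)^{k-2}/B\big)=o(1).
\]
Lemma~\ref{lem:nibble} now covers $E(G)$ by $(\frac12+o(1))MB$ of these sets. All edges in any one set are resolved by a single witness, which completes the proof.
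\end{proof}

\section{Proof of the rounding lemma}\label{app:nibble}

\begin{proof}[Proof of Lemma~\ref{lem:nibble}]
We may add all nonempty subsets of members to the family, since this does not change the smallest size of a cover. Fix $\eta>0$ and an integer $J$, and put $\sigma=e^{-\eta}$. Here $o(1)$ refers to $\gamma\to0$ with $r,\eta,J$ fixed, uniformly over the family. We first describe one round.

Whenever $\sum_{F\ni x}t(F)>1$, move weight from sets $F\ni x$ to $F\setminus\{x\}$, discarding weight on the empty set. We can thus make every such sum equal to $1$ without increasing $|t|$ or any pair weight. Select each $F$ independently with probability $1-e^{-\eta t(F)}$. The expected number of selected sets is at most $\eta|t|$.

Let $V'$ be the set of uncovered elements. The sets that meet a given $X\subseteq V$ have total weight between $|X|-\binom{|X|}2\gamma$ and $|X|$. Hence, for $|X|\le2r$,
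\begin{equation}\label{eq:survive}
\sigma^{|X|}\le\Pr[X\subseteq V']\le(1+o(1))\,\sigma^{|X|},
\end{equation}
with equality on the left if $|X|=1$. Set $t'(F)=\sigma^{1-|F|}t(F)$ for $F\subseteq V'$, and $t'(F)=0$ otherwise. Then $\E|t'|\le(\sigma+o(1))|t|$, and the pair weights of $t'$ are always at most $\sigma^{-r}\gamma$.

Let $Y_x=\sum_{F\ni x}t'(F)$, and condition on $x\in V'$. By~\eqref{eq:survive}, the conditional mean of $Y_x$ is at least $1$. Its conditional second moment is a sum over pairs $F,F'\ni x$. The pairs with $F\cap F'=\{x\}$ contribute at most $1+o(1)$, again by~\eqref{eq:survive}. The other pairs satisfy $\sum t(F)t(F')\le r\gamma$, so they contribute at most $r\gamma\sigma^{-2r}=o(1)$. It follows that $\E[(Y_x-1)^2\mid x\in V']=o(1)$.

Add the weight $(1-Y_x)_+$ to $\{x\}$ for every $x\in V'$. The result is a fractional cover of $V'$ with the same pair weights as $t'$. Since $|V|\le r|t|$, its expected total weight is still at most $(\sigma+o(1))|t|$.

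Perform $J$ rounds. The pair weights never exceed $\sigma^{-rJ}\gamma=o(1)$, so these estimates hold in each round conditionally on the past. Cover the remaining elements by singletons; their number is at most $r$ times the final total weight. The expected size of the resulting cover is at most
\[
\Big(\frac{\eta}{1-e^{-\eta}}+r\sigma^J+o(1)\Big)|t|.
\]
Choosing $\eta$ small, then $J$ large, and then $\gamma$ small proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) We follow \citet{WZ26}. Let $r=\lceil\log_2M\rceil$ and $\alpha=\lambda/(2r-1)$. While some edge $uv$ is unresolved, record it and select $c_{uv}$. Suppose the recorded edges contain a cycle of length at most $2r$. By~\eqref{eq:key}, the witness of its earliest edge resolves one of its later edges, which then could not have been recorded. So there is no such cycle, and the Moore bound gives at most $\frac12(M^{1+1/r}+M)\le3M/2$ recorded edges.

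(b) We use a standard fact: for $n\ge2$ and $k\ge1$, some graph on $n$ vertices has at least $n^{1+1/(2k)}/12$ edges and no cycle of length at most $2k$. To see this, let $b=n^{1/(2k)}$. If $b<2$, take a tree. Otherwise include each edge with probability $b/n$. In expectation there are at least $nb/4$ edges and at most $\sum_{j=3}^{2k}b^j/(2j)\le n/3\le nb/6$ short cycles. Delete one edge from each short cycle.

Let $\Lambda=\ln M$. For every power of two $k\in[1,\Lambda]$, form a block of $n_k=\lfloor Mk/(4\Lambda)\rfloor$ models. These blocks contain at most $M/2$ models in total, and $n_k\ge Mk/(8\Lambda)\ge\sqrt M$ for large $M$. Each remaining model forms a singleton block.

For block $k$, include the actions of Lemma~\ref{lem:construction} for the graph above with $n=n_k$, extending each function $f_{uv}$ by zero outside the block. For every block, singletons included, also add the action whose function is $\lambda$ on that block and zero elsewhere. The resulting set $\cM$ is $\lambda$-separable. No distance exceeds $\lambda$, so only levels $\alpha\le\lambda$ matter. Put $\ell=\lfloor\lambda/\alpha\rfloor$.

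Suppose first that $\ell>\Lambda/2$. Two singleton models differ only at the actions of their own two blocks, so $\tau_\alpha(\cM)\ge M/2-1$. Since $1/\alpha\ge\Lambda/(2\lambda)$, the claim follows.

Otherwise choose a power of two $k$ with $\ell\le k<2\ell\le\Lambda$. Then $\alpha>\lambda/(k+1)$ and $1/\alpha\ge k/(2\lambda)$. Only the actions that Lemma~\ref{lem:construction} gives for block $k$ vary within that block. Using $e^x\ge x^3/6$, we obtain
\[
\frac{\tau_\alpha(\cM)}{\alpha^2}\ge\frac{n_k^{1+1/(2k)}}{12}\cdot\frac{k^2}{4\lambda^2}\ge\frac{Mk^3}{384\,\Lambda\lambda^2}\,e^{\Lambda/(4k)}=\Omega\Big(\frac{M\Lambda^2}{\lambda^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
We use the following guarantee of \citet[Section~4 and Appendices~D and~E]{NM23}. Run AOMultiRL with failure probability $\delta'$ and separation parameter $\lambda'$ on a $\lambda'$-separable set, and give it an $\alpha$-distinguishing set $\Gamma$ with $\alpha\ge\lambda'/2$. Let
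\[
N=\frac{256}{\lambda'^2}\max\Big\{S,\ln\frac{3K|\Gamma|}{\delta'}\Big\},\qquad H_0=12\tilde D|\Gamma|N,\qquad L'=\ln\frac{15SAKHM}{\delta'},
\]
and suppose $H_0<H$. With probability at least $1-\delta'$, all episodes are clustered correctly, the estimates in every cluster are within $\lambda'/8$ of the truth on $\Gamma$, and the regret of the first $K'\le K$ episodes is at most
\[
2K'H_0+67H^{3/2}L'\sqrt{MSAK}+15MS^2AH^2L'^2 .
\]
Their theorem states the case $K'=K$. The form for $K'\le K$ follows from their per-episode bound, which is at most $2H_0$ plus a nonnegative learning-phase term.

Take $\lambda'=\lambda/k^*$ and $\delta'=\delta/2$, so that $N\le N^*$ for every $\Gamma$. In stage 1, run the algorithm on all state-action pairs with $\alpha=\lambda'$ until there are $M$ clusters. On the event above, this takes at most $K_1$ episodes, and all estimated distances between models are accurate to within $\lambda'/4$.

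The estimated models are therefore $3\lambda/4$-separable. Theorem~\ref{thm:cost}(a) gives at most $3M/2$ pairs that are $3\lambda'/4$-distinguishing for the estimates, and hence $\lambda'/2$-distinguishing for $\cM$. In stage 2, restart the algorithm with these pairs and $\alpha=\lambda'/2$.

With probability at least $1-\delta$, both stages succeed. Their clustering terms add up to at most
\[
24K_1\tilde DSAN^*+36K\tilde DMN^*=O(K\tilde DMN^*),
\]
because $K_1SA<K$. Adding the learning-phase terms of the two stages gives the result.
\end{proof}

\end{document}
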